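# Hybrid Slicing with Fixed Weights: Symmetry as the Obstruction to a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

On a product of Hadamard manifolds, sliced Wasserstein distances project a joint distribution by a weighted sum of Busemann functions. Cartan-Hadamard Sliced-Wasserstein (CHSW) fixes the weights, while Hierarchical Hybrid Sliced Wasserstein (H2SW) draws them at random. Nguyen and Ho left open whether fixed weights already determine the distribution. We show that the answer is governed by geometric rigidity. Let $M$ be the universal cover of a closed negatively curved surface. Then CHSW is a metric on compactly supported distributions on $\mathbb R^d\times M$ if and only if the curvature of $M$ is not constant. In every higher dimension, it is a metric for generic negatively curved metrics on a closed manifold. These results hold although the slices depend on fewer variables than the distribution does. We then classify the admissible laws of the weights on all products of such manifolds with symmetric spaces. Finally, on the product of a Euclidean and a hyperbolic space, we remove the support assumption and show that the exact criterion is a Beurling–Carleson condition.

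## 1 Introduction

The sliced Wasserstein distance [1] averages transport costs between one-dimensional projections. It is a metric because linear projections determine a distribution. Bonet, Drumetz and Courty [2] extend it to Hadamard manifolds, where Busemann functions can replace linear forms. On a product $M_1\times\dots\times M_K$ the slices are
$$
x\mapsto \psi_1B_{\xi_1}(x_1)+\dots+\psi_KB_{\xi_K}(x_K),
$$
with a fixed weight vector $\psi$.

Nguyen and Ho [3] add a second Radon transform, which amounts to making $\psi$ uniform on the sphere. Their distance is a metric once the Busemann projections of each factor are injective. They point out that this injectivity is unknown in general, and that injectivity for a fixed $\psi$ is unproved. The second point decides whether their additional layer is needed.

Counting variables suggests that it always is. If $n_k=\dim M_k$, a density depends on $\sum n_k$ variables, whereas its fixed-weight slices depend on only $\sum n_k-(K-1)$. We show that this prediction is correct on symmetric spaces and wrong on universal covers of typical closed negatively curved manifolds. There, Busemann functions fail to be smooth in $\xi$, and their non-smooth terms carry the missing information.

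**Contribution:**

1. For universal covers of closed negatively curved surfaces, we prove that fixed-weight slicing of $M\times\mathbb R$ is injective on compactly supported measures exactly when the curvature is not constant. In higher dimensions we prove injectivity for a residual set of metrics. For these metrics, the Busemann projections of $M$ itself are therefore injective on compactly supported measures.

2. For products of these manifolds and symmetric spaces, we determine which laws of $\psi$ give a metric on compactly supported distributions. One weight vector suffices exactly when at most one factor is symmetric.

3. For $\mathbb R^d\times\mathbb H^n$, the space used to compare datasets in [2, 3], we determine which laws give a metric on the whole Wasserstein space.

**Organization.** Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 says what remains open. Appendix A contains the proofs. Appendix B states the published results (F1)–(F7) that they use, and Appendix C discusses earlier work.

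## 2 Preliminaries

**Busemann functions.** Let $M$ be a Hadamard manifold with base point $o$ and ideal boundary $\partial M$. For $\xi\in\partial M$, put
$$B_\xi(x)=\lim_{y\to\xi}\big(d(x,y)-d(o,y)\big).$$
This function is continuous in $(\xi,x)$ and satisfies $|\nabla B_\xi|=1$. On $\mathbb R^d$ the Busemann functions are the linear forms of norm one. The visual measure $\sigma_x$ is the image on $\partial M$ of the uniform probability on the unit sphere $S_xM$.

A *symmetric space* will mean a symmetric Hadamard manifold. Examples are $\mathbb R^d$, the hyperbolic space $\mathbb H^n$ of curvature $-1$, and the positive definite matrices with the affine-invariant metric.

**H2SW with a mixing law.** Let $X=M_1\times\dots\times M_K$ and $g_{\xi,\psi}(x)=\sum_k\psi_kB_{\xi_k}(x_k)$. A *mixing law* is a probability $\kappa$ on $\mathbb S^{K-1}$ that gives no mass to the hyperplanes $\{\psi_k=0\}$. We write $\Psi$ for its support. For $p\ge1$, define
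$$
\mathrm{H2SW}_{p,\kappa}^p(\mu,\mu')=\mathbb E\left[W_p^p\big(g_{\xi,\psi}\sharp\mu,\ g_{\xi,\psi}\sharp\mu'\big)\right],
$$
where $\psi\sim\kappa$ and the $\xi_k$ follow the visual measures at the base points, all independently. A uniform $\kappa$ gives the distance of [3], and a point mass gives CHSW.

This is always a pseudo-metric. Call a signed measure *invisible* if its push-forward by $g_{\xi,\psi}$ is zero for all $\xi$ and all $\psi\in\Psi$. By continuity of the slices, the distance vanishes exactly when $\mu-\mu'$ is invisible. Conversely, the normalized positive and negative parts of a nonzero invisible measure are distinct distributions at distance zero.

**The space of geodesics.** Suppose now that $M$ is the universal cover of a closed $C^\infty$ manifold of negative sectional curvature. Let $\Gamma$ be the deck group and $\dim M=m+1$. The oriented geodesics of $M$ form a symplectic manifold $(\mathcal G,\omega)$ of dimension $2m$. The projection $\ell:SM\to\mathcal G$ satisfies $\ell^*\omega=d\vartheta$, where $\vartheta$ is the Liouville form.

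For a function $b$ without critical points, put $\ell_b(x)=\ell(x,\nabla b/|\nabla b|)$, and abbreviate $\ell_\xi=\ell_{B_\xi}$. We use the following standard facts about the geodesic flow, which is Anosov [4].

- The map $\xi\mapsto B_\xi$ is continuous into $C^\infty(M)$, and every $\Gamma$-orbit in $\partial M$ is dense.
- The geodesics coming from $\xi$ form a Lagrangian submanifold $\Lambda_\xi=\ell_\xi(M)\cong\mathbb R^m$. The geodesics through $x$ form a Lagrangian sphere $\Sigma_x$, which meets $\Lambda_\xi$ transversally at the single point $\ell_\xi(x)$.
- Let $\gamma\in\Gamma\setminus\{1\}$ have attracting point $\xi_+$. Its axis, oriented away from $\xi_+$, is a hyperbolic fixed point of $\gamma$ in $\mathcal G$. The unstable manifold is $\Lambda_{\xi_+}$, and the stable manifold is transversal to the leaves $\Lambda_\xi$. Up to inversion, the germ of $\gamma$ there is the Poincaré map of the corresponding closed geodesic.

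## 3 Mixing Weights and Metricity

### 3.1 Self-Mixing Manifolds

We first isolate the property of a factor that makes random weights unnecessary.

**Definition 1.** A Hadamard manifold $M$ is *self-mixing* if the only compactly supported signed measure $\nu$ on $M\times\mathbb R$ whose push-forward by $(x,t)\mapsto B_\xi(x)+t$ vanishes for every $\xi$ is $\nu=0$.

Taking $\nu=\mu\otimes\delta_0$ shows that the Busemann projections of a self-mixing manifold determine its compactly supported measures.

**Theorem 1.** *Let $M$ be the universal cover of a closed manifold $N$ with a $C^\infty$ metric of negative sectional curvature.*

*(i) If $\dim N=2$, then $M$ is self-mixing if and only if its curvature is not constant.*

*(ii) If $\dim N\ge3$, then $M$ is self-mixing for a $C^\infty$-residual set of negatively curved metrics on $N$. It is never self-mixing when the metric is locally symmetric.*

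Appendix A.3 derives the theorem from a criterion that involves only one closed geodesic.

**Normal form.** Let $\lambda=(\lambda_1,\dots,\lambda_m)$ list the eigenvalues of modulus greater than one of $d\gamma$ at the axis. Call $\gamma$ *nonresonant* if $\lambda^\alpha\ne1$ for all $\alpha\in\mathbb Z^m\setminus\{0\}$. To treat real and complex eigenvalues together, put
$$
\mathbb A=\{z\in\mathbb C^m:\ z_j=\bar z_i\text{ whenever }\lambda_j=\bar\lambda_i\}\cong\mathbb R^m .
$$
Products and exponentials of vectors are taken coordinatewise, and $\langle p,q\rangle=\sum p_iq_i$. By (F1), a nonresonant $\gamma$ has a smooth chart $(q,p)\in\mathbb A^2$ in which $\omega=\sum dp_i\wedge dq_i$ and
$$
\gamma(q,p)=\big(\lambda e^{\Omega(qp)}q,\ \lambda^{-1}e^{-\Omega(qp)}p\big),\qquad \Omega(I)=aI+O(|I|^2). \tag{1}
$$
The symmetric matrix $a$ is the first Birkhoff invariant.

Let $Z(\zeta)$ be the solution near zero of $Z=\zeta e^{-aZ}$, and expand
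$$
\sum_iZ_i(\zeta)=\sum_{\alpha\in\mathbb N^m\setminus\{0\}}c_\alpha(a)\,\zeta^\alpha. \tag{2}
$$
Each $c_\alpha$ is a homogeneous polynomial in the entries of $a$. It is not the zero polynomial: when all entries equal $1$, Lagrange inversion gives $c_\alpha=(-|\alpha|)^{|\alpha|-1}/\alpha!$.

**Definition 2.** The element $\gamma$ is *twisted* if it is nonresonant and $c_\alpha(a)\neq0$ for every $\alpha$.

On a surface, nonresonance is automatic and $c_j=(-ja)^{j-1}/j!$. Twisted then means $a\ne0$.

**Proposition 1.** *If $\Gamma$ contains a twisted element, then $M$ is self-mixing.*

We prove this in Appendices A.1 and A.2. The idea is to expand $B_{\gamma^k\xi}$ as $k\to\infty$ in the sequences $k^j\lambda^{-k\alpha}$. For each $\alpha$, the highest power of $k$ isolates the monomial $q^\alpha$. These monomials separate the geodesics coming from $\xi_+$. Integrals over horospheres thus reveal integrals over individual geodesics, and the latter can be inverted.

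### 3.2 Compactly Supported Distributions

**Theorem 2.** *Let $X=M_1\times\dots\times M_K$, where $M_k$ is a symmetric space for $k\in\mathcal S$ and is self-mixing for $k\notin\mathcal S$. Then $\mathrm{H2SW}_{p,\kappa}$ is a metric on the compactly supported distributions on $X$ if and only if no nonzero homogeneous polynomial in $(\psi_k)_{k\in\mathcal S}$ vanishes on $\Psi$.*

*In particular, CHSW is a metric on this class if and only if $|\mathcal S|\le1$.*

See Appendix A.4. Self-mixing factors can be removed one at a time. On the remaining factors, a polynomial relation among the weights produces a differential operator that annihilates every slice.

### 3.3 Distributions with Unbounded Support

On $\mathbb R^d\times\mathbb H^n$, Theorem 2 only asks that $\Psi$ be infinite. More is needed on the space $\mathcal P_p$ of distributions with finite $p$-th moment.

**Theorem 3.** *Let $d\ge1$, $n\ge2$ and $p\ge1$, and let $E=\{\pm\psi_2/\psi_1:\psi\in\Psi,\ \psi_1\ne0\}$. Then $\mathrm{H2SW}_{p,\kappa}$ is a metric on $\mathcal P_p(\mathbb R^d\times\mathbb H^n)$ if and only if*
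$$
\int_{\mathbb R}\log^+\!\frac1{\operatorname{dist}(t,E)}\;e^{-c|t|}\,dt=\infty\qquad\text{for every }c>0. \tag{3}
$$

See Appendix A.5. The hyperbolic Fourier transform of a finite measure is holomorphic in a strip, and the slices sample it on the boundary of that strip.

## 4 Examples

**CHSW can miss dependence.** On $\mathbb R^d\times\mathbb H^{m+1}$ we have $\Delta B_\xi=m$. With $r=\psi_2/\psi_1$, the formally self-adjoint operator
$$
L=(\Delta_y-r^2\Delta_x)^2-m^2r^2\Delta_x
$$
therefore annihilates every smooth function of a slice. Hence $L\Delta_x\Delta_yf$ is invisible for $f\in C_c^\infty$, and both its marginals vanish. Add a small multiple of it to a continuous product density that is positive on the support of $f$. When the added term is nonzero, the result is a dependent joint distribution at CHSW distance zero from the product of its marginals.

**A perturbation restores metricity.** Perturb the metric of a closed hyperbolic surface so that its curvature is negative and not constant, and let $M$ be the universal cover. However small the perturbation, CHSW is a metric on compactly supported distributions on $\mathbb R^d\times M^J$ for every $J$. It fails on $\mathbb R^d\times(\mathbb H^2)^J$ for every $J\ge1$.

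**Small sets of weights.** Condition (3) holds when $E$ has positive measure, so any arc of weights suffices. It also holds for the countable set of slopes $1/\log j$, $j\ge2$. It fails for the slopes $1/j$ and for the middle-thirds Cantor set, although both suffice for compact supports.

## 5 Conclusion

The random mixing layer of H2SW cannot be replaced by a fixed weight on products of symmetric spaces. For compact supports it is redundant on self-mixing factors. Among universal covers of closed negatively curved surfaces, only those of constant curvature fail to be self-mixing.

Three questions remain. In dimension at least three we prove a generic statement, and we do not know whether locally symmetric metrics are the only exceptions. Theorems 1 and 2 do not cover unbounded supports. Finally, our results concern injectivity and give no modulus of stability.

# Supplement

## A Proofs

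### A.1 Two Lemmas on Variations of Busemann Functions

In A.1 and A.2, $M$ is a universal cover as in Section 2, and $D$ is a closed ball centred at $o$.

**Lemma 1.** *Let $(q,p)$ be a symplectic chart with $\ell_\xi(D)\subset\{p=0\}\subset\Lambda_\xi$. Let $S_\tau(q)$ depend smoothly on $q$ and on a finite-dimensional parameter $\tau$, with $S_0=0$. For small $\tau$ there is a smooth family $b_\tau\in C^\infty(D)$ with $b_0=B_\xi$ and $|\nabla b_\tau|=1$, such that $\ell_{b_\tau}$ takes values in the graph of $dS_\tau$. It satisfies*
$$
\partial_\tau b_\tau=(\partial_\tau S_\tau)\circ q\circ\ell_{b_\tau}+\mathrm{const}(\tau). \tag{4}
$$

*Proof.* By transversality, $\Sigma_x$ meets the graph of $dS_\tau$ in a unique point near $\ell_\xi(x)$, and this point is smooth in $(x,\tau)$. Write it as $\ell(v_\tau(x))$, where $v_\tau:D\to SM$ is a unit vector field. The graph is Lagrangian, so $v_\tau^*\vartheta$ is closed. Hence $v_\tau=\nabla b_\tau$ for a smooth family $b_\tau$.

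The variation $\dot v$ is vertical, so $\vartheta(\dot v)=0$. Cartan's formula gives $d\dot b=\ell_b^*(\iota_{\dot\ell}\,\omega)$, where $\dot\ell=\partial_\tau\ell_{b_\tau}$. Modulo vectors tangent to the graph, $\dot\ell$ equals $(0,d\dot S)$. Therefore $d\dot b=d(\dot S\circ q\circ\ell_b)$. ∎

A *jet functional* is an expression
$$
\mathcal F(b)=\int A(j^r_xb,t)\,d\nu(x,t).
$$
Here $\nu$ is a signed measure with compact support in $\operatorname{int}D\times\mathbb R$, $j^r_xb$ is the $r$-jet of $b$ at $x$, and $A$ is smooth on jets with nonzero gradient. The derivative $\mathcal F'_b$ is a continuous linear form on $C^r(D)$.

**Lemma 2.** *Suppose $\Gamma$ contains a twisted element. If a jet functional satisfies $\mathcal F(B_\xi+c)=0$ for all $\xi\in\partial M$ and $c\in\mathbb R$, then*
$$
\mathcal F'_{B_\xi+c}(\varphi\circ\ell_\xi)=0\qquad\text{for all }\xi,\ c\text{ and }\varphi\in C^\infty(\mathcal G).
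$$

*Proof.* The conclusion is a closed condition on $\xi$. Conjugates of a twisted element are twisted, and their attracting points are dense. So it suffices to treat the attracting point $\xi_+$ of a twisted $\gamma$. Write $\mathcal F'=\mathcal F'_{B_{\xi_+}+c}$. The hypothesis gives $\mathcal F'(1)=0$.

Take a polydisc chart in which (1) holds. Its image under a power of $\gamma$ is another such chart. We may therefore assume that $\ell_{\xi_+}(D)$ lies in its unstable axis $\{p=0\}$.

**A smooth family containing the iterated leaves.** Choose a small $p^0\in\mathbb A$ with no zero coordinate. The leaf $\Lambda_{\xi'}$ through $(0,p^0)$ is locally a graph $p=P(q)$. Write $\Omega(I)=\tilde\Omega(I)I$, with $\tilde\Omega$ a smooth matrix function and $\tilde\Omega(0)=a$. For $\varepsilon,z\in\mathbb A$, consider the equation
$$
y=e^{-u}P(\varepsilon e^{-u}q),\qquad\text{where } u=\tilde\Omega(\varepsilon qy)\,(zqy). \tag{5}
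$$
At $\varepsilon=z=0$ it reads $y=p^0$. The implicit function theorem gives a smooth solution $y=Y(q,\varepsilon,z)$ for small $(\varepsilon,z)$ and for $q$ in a compact polydisc whose interior contains $\ell_{\xi_+}(D)$.

Set $(\varepsilon,z)=(\lambda^{-k},k\lambda^{-k})$ with $k$ large, and put $q'=\varepsilon e^{-u}q$. Then $q'P(q')=\varepsilon qy$ and $u=k\Omega(\varepsilon qy)$. By (1),
$$\gamma^k(q',P(q'))=(q,\varepsilon y).$$
The intermediate iterates stay in the chart, because along them each $|q_i|$ is nondecreasing and each $|p_i|$ is nonincreasing. So the graph $p=\varepsilon Y$ lies in $\Lambda_{\gamma^k\xi'}$. Being Lagrangian, it is the graph of the differential of
$$
S(q,\varepsilon,z)=\int_0^1\langle\varepsilon Y(sq,\varepsilon,z),q\rangle\,ds .
$$

This formula defines $S$ for all small $(\varepsilon,z)$, and $S(q,0,z)=0$. Let $b_{\varepsilon,z}$ be given by Lemma 1, with constants added so that $b_{\varepsilon,z}(o)=c$. The function $F(\varepsilon,z)=\mathcal F(b_{\varepsilon,z})$ is smooth. Since $b_{0,z}=B_{\xi_+}+c$ and $b_{\lambda^{-k},k\lambda^{-k}}=B_{\gamma^k\xi'}+c$, we have
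$$
F(0,z)=0,\qquad F(\lambda^{-k},k\lambda^{-k})=0\quad\text{for large }k.
$$

**Separation of the asymptotic terms.** Let $\sum F_{\beta\delta}\varepsilon^\beta z^\delta$ be the Taylor series of $F$, and let $\theta=\max_i|\lambda_i|^{-1}<1$. For every $R$,
$$
\sum_{|\alpha|<R}\lambda^{-k\alpha}\sum_{\beta+\delta=\alpha}F_{\beta\delta}\,k^{|\delta|}=O(k^R\theta^{kR}).
$$
The generating function in $k$ of the left side is rational, and by this bound it has no pole of modulus less than $\theta^{-R}$. The numbers $\lambda^\alpha$ are distinct by nonresonance. Hence the inner polynomial in $k$ vanishes whenever $|\lambda^\alpha|<\theta^{-R}$. As $R$ is arbitrary, it vanishes for every $\alpha$.

Its coefficient of $k^{|\alpha|-1}$ collects the terms with $|\beta|=1$. This is also the coefficient of $z^\alpha$ in $\partial_\tau F(\tau z,z)|_{\tau=0}$. The latter function therefore has zero Taylor series at $z=0$.

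**Identification of the coefficients.** By (4) and $\mathcal F'(1)=0$,
$$
\partial_\tau F(\tau z,z)|_{\tau=0}=\mathcal F'\big(G(\cdot,z)\circ\ell_{\xi_+}\big),\qquad G(q,z)=\int_0^1\langle zY(sq,0,z),q\rangle\,ds.
$$
At $\varepsilon=0$, equation (5) gives $zqY(q,0,z)=Z(p^0zq)$. By (2),
$$
G(q,z)=\int_0^1\sum_iZ_i(sp^0zq)\frac{ds}s=\sum_{\alpha\neq0}\frac{c_\alpha(a)}{|\alpha|}(p^0)^\alpha q^\alpha z^\alpha .
$$
No factor $c_\alpha(a)(p^0)^\alpha$ is zero. So $\mathcal F'(q^\alpha\circ\ell_{\xi_+})=0$ for all $\alpha$. Polynomials are dense in $C^r$ on compact sets, which proves the lemma. ∎

### A.2 Proof of Proposition 1

Suppose that $\nu\ne0$ has vanishing push-forwards as in Definition 1. Choose $D$ with $\operatorname{supp}\nu\subset\operatorname{int}D\times\mathbb R$. By the Weierstrass theorem, there is a least $j\ge0$ for which the measure
$$\eta(dx)=\int t^j\,\nu(dx,dt)$$
is nonzero. Apply Lemma 2 to $\mathcal F(b)=\int(b(x)+t)^{j+1}d\nu$. It gives
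$$\int(B_\xi(x)+t)^j\varphi(\ell_\xi(x))\,d\nu=0.$$
The powers of $t$ below $j$ contribute nothing. Hence
$$
\ell_\xi\sharp\eta=0\qquad\text{for every }\xi. \tag{6}
$$
We show that (6) forces $\eta=0$, a contradiction.

**Dimension two.** A half-plane bounded by a geodesic coming from $\xi$ is a union of fibres of $\ell_\xi$. So $\eta$ vanishes on all geodesic half-planes, and $\eta(M)=0$.

Fix $y\in M$. For a geodesic $l$ that misses $y$, let $\Pi_l$ be the open half-plane bounded by $l$ that does not contain $y$. Crofton's formula reads $d(x,y)=C\int_{\mathcal G}\mathbf 1_{\Pi_l}(x)\,|\omega|(dl)$. By Fubini's theorem,
$$\int d(x,y)\,d\eta(x)=0\qquad\text{for all }y.$$

The function $d^2$ is smooth, positive off the diagonal, and has nondegenerate Hessian transversally to it. Thus $d$ is the kernel of an elliptic pseudodifferential operator of order $-3$. Its principal symbol is $-2\pi|\zeta|^{-3}$, the Fourier transform of $|x|$ in the plane. By elliptic regularity, $\eta$ is a smooth $2$-form.

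Since $\eta(M)=0$, we can write $\eta=d\beta$ with $\beta$ smooth and compactly supported. By Stokes' theorem, $\beta$ integrates to zero along every geodesic. By (F4a), $\beta$ is exact, so $\eta=0$.

**Dimension at least three.** Identity (6) concerns a ray transform whose weight need not be smooth in the direction. We use Lemma 2 repeatedly to replace this weight by a smooth one.

*Step 1: higher variations vanish.* Let $\mathcal A$ be the set of smooth jet functions $A$, of any order, such that $\int A(j_x(B_\xi+c))\,d\eta=0$ for all $\xi$ and $c$. By (6), it contains $\chi\circ\ell_b$ for each $\chi\in C^\infty(\mathcal G)$.

For $H\in C^\infty(\mathcal G)$, let $D_HA$ be the linearization of $A$ at $b$ in the direction $H\circ\ell_b$. This is a smooth jet function of one higher order. Lemma 2 gives $D_H\mathcal A\subset\mathcal A$.

Fix $\xi$, and take real symplectic coordinates $(q,p)$ near $\Lambda_\xi=\{p=0\}\cong\mathbb R^m$. For a smooth function $S(q)$, apply Lemma 1 to $\tau S$. Choose $H\in C^\infty(\mathcal G)$ equal to $S(q)$ near $\ell_\xi(D)$. After adjusting constants, (4) becomes $\partial_\tau b_\tau=H\circ\ell_{b_\tau}$. Thus $\partial_\tau^i A(jb_\tau)=(D_H^iA)(jb_\tau)$ for all $i$. For every smooth $\chi$ on $\mathbb R^m$, it follows that
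$$
\tau\mapsto\int\chi\big(q(\ell_{b_\tau}(x))\big)\,d\eta(x)\quad\text{vanishes to infinite order at }0. \tag{7}
$$

*Step 2: determinant weights.* Near $\ell_\xi(x)$, the sphere $\Sigma_x$ is a graph $q=Q(x,p)$. The matrix $T(x)=\partial_pQ(x,0)$ is symmetric.

Fix a symmetric matrix $V$ and take $S(q)=\frac12\langle V(q-y),q-y\rangle$, with $y\in\mathbb R^m$. The point $q_\tau(x,y)=q(\ell_{b_\tau}(x))$ solves
$$
q_\tau=Q\big(x,\tau V(q_\tau-y)\big).
$$
Let $\chi\in C_c^\infty(\mathbb R^m)$, and let $\phi_\delta$ be a mollifier. By (7), applied for each $y$, the function
$$
G_\delta(\tau)=\iint\chi(y)\,\phi_\delta\big(y-q_\tau(x,y)\big)\,d\eta(x)\,dy
$$
vanishes to infinite order at $0$.

For small $\tau$, the map $y\mapsto y-q_\tau(x,y)$ is a diffeomorphism from a fixed large ball onto its image. It vanishes at $y=Q(x,0)$, where its derivative is $(\mathrm{Id}-\tau T(x)V)^{-1}$. Changing variables shows that, as $\delta\to0$, $G_\delta$ converges with all its $\tau$-derivatives to
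$$
\int\chi(Q(x,0))\det\big(\mathrm{Id}-\tau T(x)V\big)\,d\eta(x).
$$
This polynomial in $\tau$ vanishes to infinite order at $0$, so it is zero. By approximation, the same holds for continuous $\chi$.

The functions $T\mapsto\det(\mathrm{Id}-TV)$ span a finite-dimensional space. This space contains $T\mapsto\det(C_1-TC_2)$ whenever $C_1,C_2$ are the $q$- and $p$-components of a basis of a Lagrangian plane. Indeed, take $V=C_2C_1^{-1}$ if $C_1$ is invertible, and pass to the limit otherwise. Expanding in a basis of the space, we obtain
$$
\int(\chi\circ\ell_\xi)\,\det\big(C_1\circ\ell_\xi-T\;C_2\circ\ell_\xi\big)\,d\eta=0 \tag{8}
$$
for every continuous $\chi$ and every continuous field $(C_1,C_2)$ of Lagrangian bases on $\Lambda_\xi$.

*Step 3: a smooth weight.* Tangent vectors to $\mathcal G$ are normal Jacobi fields. Evaluation at $x$ has kernel $T\Sigma_x=\{\delta q=T(x)\delta p\}$. The Jacobi fields of the basis $(C_1,C_2)$ therefore have determinant
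$$\det(C_1-T(x)C_2)\,J_\xi(x)$$
at $x$, where $J_\xi$ is the determinant of the Jacobi fields $\partial/\partial q_i$.

Choose a ball $D'$ with $D\subset\operatorname{int}D'$. For $x\in D$ and $v\in S_xM$, follow the geodesic forward to its exit point from $D'$. Take normal Jacobi fields that vanish there and have orthonormal derivatives there. Let $w(x,v)$ be the absolute value of their determinant at $x$. The function $w$ is smooth and positive, because there are no conjugate points.

These Jacobi fields span a Lagrangian plane that depends only on the geodesic. By (F5), $\sigma_x=\rho(x,\cdot)\sigma_o$, where $\rho(\cdot,\xi)J_\xi$ is constant on the fibres of $\ell_\xi$. Thus (8), with a partition of unity on $\Lambda_\xi$, gives
$$
\int\varphi(\ell_\xi(x))\,w(x,\nabla B_\xi(x))\,\rho(x,\xi)\,d\eta(x)=0\qquad(\varphi\in C(\mathcal G)).
$$
Integrating in $\xi$ against $\sigma_o$ yields
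$$
\int_M\int_{S_xM}\varphi(\ell(x,v))\,w(x,v)\,dv\,d\eta(x)=0. \tag{9}
$$

*Step 4: inversion.* Take $\varphi$ in (9) to be the X-ray transform of a test function. Then $\eta$ is annihilated by the transpose of the elliptic operator in (F4b), so it has a smooth density $f$. By Santaló's formula, (9) now says that $wf$ integrates to zero along every geodesic.

If $f\ne0$, take the smallest closed ball about $o$ containing its support. By (F4c), $f$ vanishes near every boundary point of that ball, which contradicts minimality. Hence $\eta=0$. ∎

### A.3 Proof of Theorem 1

A symmetric space $M$ is not self-mixing. This follows from the necessity part of Theorem 2 applied to $M\times\mathbb R$, whose proof is independent of Theorem 1.

(i) Passing to a double cover, assume that $N$ is oriented. If its curvature is not constant, (F2) provides a closed geodesic with $a\neq0$. The corresponding element of $\Gamma$ is twisted, and Proposition 1 applies.

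(ii) Being twisted is a countable list of conditions on the $3$-jet of a hyperbolic Poincaré map. We impose them for every ordering of the eigenvalues.

Each condition $\lambda^\alpha\ne1$ is open and dense among hyperbolic symplectic $3$-jets. Where there is no resonance of order at most four, $a$ is locally a continuous function of the jet. Composing the normal form with the flow of a quadratic polynomial in the $q_ip_i$ moves $a$ freely in a real form of the space of complex symmetric matrices. A nonzero polynomial cannot vanish on an open subset of a real form. So each condition $c_\alpha(a)\ne0$ also holds on an open dense set.

These sets are invariant under conjugation. Adjoin to each the interior of the set of non-hyperbolic jets, apply (F3), and intersect the resulting residual sets of metrics. For a negatively curved metric in the intersection, all closed geodesics are hyperbolic, so $\Gamma$ has a twisted element. Proposition 1 finishes the proof. ∎

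### A.4 Proof of Theorem 2

The weights with no zero coordinate are dense in $\Psi$, so it is enough to work with them. Let $X_{\mathcal S}$ be the product of the symmetric factors. We use the notation of (F6) on it.

**Sufficiency.** Let $\mu$ be invisible and compactly supported. Suppose $M_1$ is self-mixing, and fix $\psi$ and $\xi_2,\dots,\xi_K$. By Definition 1, the image of $\mu$ under
$$
x\mapsto\Big(x_1,\ \psi_1^{-1}\sum_{k\ge2}\psi_kB_{\xi_k}(x_k)\Big)
$$
is zero. So for each Borel set $U\subset M_1$, the measure $\mu(U\times\cdot)$ is invisible on the remaining factors. Repeating this removes all self-mixing factors. If $\mathcal S=\emptyset$, it shows that $\mu$ vanishes on rectangles, and we are done. Otherwise we may assume $X=X_{\mathcal S}$.

Fix $\xi$, and let $\bar\mu$ be the image of $\mu$ under $x\mapsto(B_{\xi_k}(x_k))_k$. For each $j$, the homogeneous polynomial $\psi\mapsto\int\langle\psi,t\rangle^jd\bar\mu(t)$ vanishes on the weights, hence identically. All moments of $\bar\mu$ vanish, so $\bar\mu=0$.

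It follows that the entire function $s\mapsto\int e^{\langle s,A(x,b)\rangle}d\mu(x)$ vanishes on the product of the Weyl chambers, for every $b$. It is therefore zero, and $\mu=0$ by (F6c).

**Necessity.** Let a nonzero homogeneous polynomial in $(\psi_k)_{k\in\mathcal S}$ vanish on $\Psi$. Multiplying it by its images under all sign changes, we may write it as $P((\psi_k^2)_k)$. Define
$$
P_1(s)=P\big((\langle s_k,s_k\rangle)_k\big),\qquad R(s)=\prod_{w\in\mathcal W}P_1\big(w(s-\rho_0)+\rho_0\big).
$$
The polynomial $R$ is nonzero and divisible by $P_1$, and $R(\cdot+\rho_0)$ is Weyl invariant. Let $L\neq0$ be the associated operator from (F6b).

By (F6a), $e^{i\tau g_{\xi,\psi}}=e^{\langle s,A(\cdot,b)\rangle}$ on $X_{\mathcal S}$, with $s_k=-i\tau\psi_ku_k$ and unit vectors $u_k$. For $\psi\in\Psi$ we have $P_1(s)=0$, so $Le^{i\tau g_{\xi,\psi}}=0$ for all real $\tau$.

Choose $f\in C_c^\infty(X_{\mathcal S})$ with $L^tf\ne0$. Every slice of $L^tf$ has zero Fourier transform. Its real or imaginary part, tensored with a point mass on the other factors, is a nonzero invisible measure.

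**A single weight.** If $|\mathcal S|\le1$, a nonzero homogeneous polynomial is a monomial and does not vanish at $\psi$. If $|\mathcal S|\ge2$, some nonzero linear form vanishes at $\psi$. ∎

### A.5 Proof of Theorem 3

Put $m=n-1$. The Poisson kernel identity $\int e^{-mB_\xi(y)}d\sigma_o(\xi)=1$ and Hölder's inequality give
$$\int|e^{-sB_\xi(y)}|\,d\sigma_o(\xi)\le1\qquad(0\le\operatorname{Re}s\le m).$$

**Sufficiency.** Assume (3), and let $\mu$ be invisible with finite first moment. Fix $\zeta\in\mathbb R^d\setminus\{0\}$ and $\varphi\in C(\partial\mathbb H^n)$. Put $\mu_\zeta(dy)=\int e^{i\langle\zeta,x\rangle}\mu(dx,dy)$ and
$$
F(s)=\iint e^{-sB_\xi(y)}\varphi(\xi)\,d\sigma_o(\xi)\,d\mu_\zeta(y).
$$
The function $F$ is bounded and continuous on the closed strip, and holomorphic inside. It is Lipschitz on $i\mathbb R$, because $|B_\xi(y)|\le d(o,y)$. By invisibility it vanishes on $i|\zeta|E$. Hence
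$$|F(i|\zeta|t)|\le C\min\{1,\operatorname{dist}(t,E)\}.$$

If $F\not\equiv0$, then $\log|F|$ is integrable for the harmonic measure of the strip. Its density at $i\tau$ is comparable to $e^{-\pi|\tau|/m}$. This contradicts (3) with $c=\pi|\zeta|/m$. So $F\equiv0$.

Now take $\varphi(\xi)=e^{-(m-s)B_\xi(y')}$. By (F7a), $\mu_\zeta$ annihilates the spherical functions centred at any $y'$ with $\operatorname{Re}s=m/2$. It therefore annihilates every test function that is radial about some point. An approximate identity gives $\mu_\zeta=0$. This holds for all $\zeta\ne0$, so $\mu=0$.

**Necessity.** Suppose the integral in (3) is finite for some $c$. The map
$$h(z)=\frac{e^{icz}-i}{e^{icz}+i}$$
takes the strip $0<\operatorname{Re}z<\pi/c$ onto the unit disc. All its derivatives are bounded on the closed strip. For real $t,t'$,
$$
|h'(it)|\asymp e^{-c|t|},\qquad |h(it)-h(it')|\gtrsim e^{-c|t|}\min\{1,|t-t'|\}.
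$$
So the logarithm of the distance to the closed set $h(iE)\cup\{\pm1\}$ is integrable on the circle. By (F7c), there is a nonzero holomorphic function $G$ on the strip that vanishes on $iE$ and has all derivatives bounded up to the boundary.

Choose a nonzero $\chi\in C_c^\infty(\mathbb R^d)$ supported in $\{|\zeta|>cm/\pi\}$. For $0\le\operatorname{Re}s\le m$, set
$$
\hat f(\zeta,s)=\chi(\zeta)\,G\Big(\frac s{|\zeta|}\Big)\,G\Big(\frac{m-s}{|\zeta|}\Big)\,e^{(s-m/2)^2}.
$$
This nonzero function is holomorphic in $s$, invariant under $s\mapsto m-s$, and rapidly decreasing with all derivatives in $(\zeta,s)$. By (F7b) and Fourier inversion in $\zeta$, there is a function $f(x,y)$, radial in $y$ and with all moments finite, such that
$$
\iint e^{i\langle\zeta,x\rangle-sB_\xi(y)}f(x,y)\,dx\,dy=\hat f(\zeta,s)\qquad\text{for every }\xi .
$$
The right side is zero when $s\in i|\zeta|E$ or $\zeta=0$. Hence every slice of $f$ with $\psi\in\Psi$ vanishes. The real or imaginary part of $f$ is the required nonzero invisible measure. ∎

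## B Additional Materials

The proofs rely on the following published results.

**(F1) Smooth Birkhoff normal form [5, 6].** A $C^\infty$ symplectic germ at a nonresonant hyperbolic fixed point is $C^\infty$ symplectically conjugate to its linear part composed with the time-one flow of a function of the $q_ip_i$. This is (1). It combines the formal Birkhoff normal form, Borel's lemma and the symplectic Sternberg theorem.

**(F2) Rigidity of surfaces [7, 8].** If the first Birkhoff invariant vanishes at every closed geodesic of a closed oriented negatively curved surface, then the curvature is constant. Up to normalization, these invariants are the periods of the Anosov cocycle. Hurder and Katok show that their vanishing makes the weak foliations $C^\infty$, and Ghys shows that this forces constant curvature.

**(F3) Generic Poincaré maps [9].** Let $\mathcal Q$ be an open, dense, conjugation-invariant set of symplectic $r$-jets. For a $C^\infty$-residual set of metrics on a closed manifold, the Poincaré map of every prime closed geodesic has its $r$-jet in $\mathcal Q$.

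**(F4) Geodesic tomography.** Let $D$ be a closed ball in a Hadamard manifold, and let $w>0$ be smooth on $SD$.

- (a) A smooth $1$-form on $D$ with zero integral along every geodesic chord is exact [10].
- (b) If $\mathcal X$ is the geodesic X-ray transform, then $f\mapsto\int_{S_xM}w(x,v)\,\mathcal Xf(\ell(x,v))\,dv$ is an elliptic pseudodifferential operator of order $-1$ in $\operatorname{int}D$ [11].
- (c) If $\dim D\ge3$, $f$ is smooth, and $wf$ integrates to zero along all chords, then $f=0$ near each point of the strictly convex boundary $\partial D$ [12]. This is the weighted form of the local theorem of Uhlmann and Vasy.

**(F5) Visual measures [4].** On the universal cover of a closed negatively curved manifold, $\sigma_x=\rho(x,\cdot)\sigma_o$ with $\rho$ positive and continuous. This is the absolute continuity of the Anosov foliation. Explicitly,
$$\rho(x,\xi)=\lim_{y\to\xi}J(o,y)/J(x,y),$$
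where $J(\cdot,y)$ is the volume density in polar coordinates at $y$. Letting $y$ tend to $\xi$ along a given geodesic shows that $\rho(\cdot,\xi)J_\xi$ is constant on that geodesic.

**(F6) Symmetric spaces [13].** Write a symmetric space as $\mathbb R^e\times G/K$. Let $\mathfrak a$ be a maximal flat through $o$, $\mathcal W$ the Weyl group, and $\rho_0$ the half-sum of the positive roots. Let $A(x,b)\in\mathfrak a$ be Helgason's composite distance, extended by the Euclidean coordinate, with $b$ in the Furstenberg boundary. Chambers include the factor $\mathbb R^e$. All these objects split over products.

- (a) The Busemann functions are $-\langle u,A(\cdot,b)\rangle$, with $u$ a unit vector in the closed positive chamber.
- (b) If $R$ is a polynomial and $R(\cdot+\rho_0)$ is $\mathcal W$-invariant, some differential operator $L$ satisfies $Le^{\langle s,A(\cdot,b)\rangle}=R(s)e^{\langle s,A(\cdot,b)\rangle}$ for all $s\in\mathfrak a_{\mathbb C}$ and all $b$.
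- (c) A compactly supported measure that annihilates all these exponentials is zero.

**(F7) Spherical transforms and boundary zeros.**

- (a) The spherical functions of $\mathbb H^{m+1}$ satisfy
$$\Phi_s(d(y,y'))=\int e^{-sB_\xi(y)-(m-s)B_\xi(y')}d\sigma_o(\xi).$$
Every radial test function is an absolutely convergent superposition of the $\Phi_s$ with $\operatorname{Re}s=m/2$ [13].
- (b) Consider the smooth radial functions whose derivatives of every order are $O((1+r)^{-j}e^{-mr})$ for all $j$. The transform $f\mapsto\int fe^{-sB_\xi}$ is a topological isomorphism from this space onto the holomorphic functions on $0<\operatorname{Re}s<m$ that are invariant under $s\mapsto m-s$ and rapidly decreasing with all derivatives on the closed strip [14].
- (c) If $C$ is a closed subset of the circle and $\log\operatorname{dist}(\cdot,C)$ is integrable, some nonzero holomorphic function, smooth on the closed disc, vanishes on $C$ [15, 16].

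## C Related Works

**Slicing on products.** Fixed-weight slicing is due to [2], and the random mixing layer is due to [3]. The survey [17] presents the later product variants, with metricity obtained by composing injective transforms. We know of no earlier result that decides injectivity for a fixed weight in variable curvature.

**Injectivity of Radon transforms.** Horospherical transforms are inverted by harmonic analysis on symmetric spaces [13] and on negatively curved harmonic manifolds [18]. Homan and Zhou [19] prove generic injectivity for smooth families of hypersurfaces with a full set of parameters. The families in Theorem 1 have too few parameters and are not smooth in them.

**Restricted sets of directions.** For Euclidean projections, the polynomial criterion and its proof by moments are the sharp Cramér–Wold theorem [20]. We reuse that argument in A.4. The function theory behind Theorem 3 is that of Beurling–Carleson sets [15, 16].

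**Sources of the method.** The first Birkhoff invariant as an obstruction to smooth foliations goes back to Anosov and to [7]. Expansions in $k^j\lambda^{-ik}$ near a periodic orbit are used in [21] to recover normal forms from length spectra. Reducing a time-dependent transform to a static one through its moments in time is familiar from the light ray transform [22]. The link between half-planes and the distance kernel appears in [23]. The new steps are Lemma 2, which turns the failure of smoothness into arbitrary variations of a horosphere, and its iteration in A.2.
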